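\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Minimum-Energy Two-Way Relaying: A Single-Crossing Proof for Static and Rayleigh Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the structure, found by Chen, Lim and Motani, of the
minimum-energy allocation in a two-way relay network with digital network coding. First we
obtain the water-filling solution from one pointwise inequality. Then we compare two active
modes whose gains are both constant or both exponentially distributed, and show that the one
with the larger mean gain has the higher average rate and the lower average power. One argument
covers both cases: two exponential curves, or two rectangular ones, cross at most once.
Finally, the same comparison shows that it is optimal to code as much traffic as possible when
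the downlinks are static or independently Rayleigh faded. This last conclusion is false for
general fading.
\end{abstract}

\section{Introduction}
Network coding \cite{ahlswede} lets a relay serve two terminals with one transmission. The
relay broadcasts a combination of their messages, and each terminal removes its own. Since the
broadcast is limited by the weaker downlink, an energy-efficient design must decide how much
traffic to code, as well as how to divide time and power among the transmission modes.

In \cite{chen}, Chen, Lim and Motani studied this problem for static and fading channels. Their
main result is a description of the optimum: power is allocated by water-filling, and on static
or Rayleigh channels a stronger active mode has a higher rate and a lower power
\cite[Propositions 1 and 2]{chen}. They first remove one forwarding mode by an exchange argument
and then apply the Karush--Kuhn--Tucker (KKT) conditions. The static ordering is obtained by two
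implicit differentiations. The Rayleigh ordering has a separate proof, which differentiates
three integrals along an implicitly defined water level, eliminates one derivative, and applies
the Cauchy--Schwarz inequality. The removal of a forwarding mode was reused in \cite{chen2}.

Water-filling over fading states goes back to \cite{goldsmith}, and minimum-power time division
was treated by Lagrange duality in \cite{zhang}. In \cite{isheden}, the energy efficiency of one
link with a fixed circuit power was maximized by fractional programming. The resulting equation
for the water level is the one that arises here, with circuit power acting as a price of time.
In \cite[Theorems 3 and 5]{wang}, the optimal rate and energy per bit of such a link were shown
to be monotone in the channel quality. This accounts for the rate half of the ordering. For the
power half under Rayleigh fading, we know of no proof other than that in \cite{chen}.

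In this paper, we write the average power and the price of time as two moments of one curve.
All active modes have the same price. If two of them have both constant or both exponential
gains, with different means, their curves cross once, and this orders their powers in one line.
Neither implicit differentiation nor the Cauchy--Schwarz inequality is needed, and the two
channel models share one proof. The same lemma also replaces the exchange argument. The tools
are classical: the sufficiency of Lagrange multipliers \cite{everett} and the sign-change
argument associated with Karlin and Novikoff \cite{karlin}. The Rayleigh case of our integral
formulas, and the fact that the water level and its product with the mean gain move in opposite
directions, already appear in the appendix of \cite{chen}. Our contribution is the shorter
route through these ingredients. Every step is proved below.

Two statements in \cite{chen} need qualification. The removal of a forwarding mode is asserted
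there, without proof, for arbitrary fading densities. We prove it for static downlinks and for
independent Rayleigh downlinks, and show that it fails in general. Also, the static traffic
split in \cite[Lemma 2]{chen} is optimal but not always unique. Our proofs of water-filling and
of the ordering depend on neither statement. The Markov chain model of the scheduler in
\cite{chen} is a separate topic and is not considered.

Section II formulates the problem and proves the water-filling and ordering results. Section III
determines the amount of coded traffic, and Section IV concludes. The counterexamples are in
the appendix.

\emph{Notation}: We write $[x]^+=\max(x,0)$ and use $1\{\cdot\}$ for an indicator. A bar denotes
an expectation, and bold letters denote vectors. Rates are in nats; conversion to bits only
rescales the rates and the arrival rates.

\section{Static and Fading Channel Problem}

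\subsection{System Model and Problem Formulation}
Sources $S_1$ and $S_2$ exchange data through a relay. Their arrival rates
$\lambda_1,\lambda_2\ge0$ are not both zero. As in \cite{chen}, there are five modes.
\begin{itemize}
\item \emph{Modes 1 and 2:} uplink transmission from $S_1$ and from $S_2$, with power gains
$g_1$ and $g_2$.
\item \emph{Mode 3:} coded broadcast to both sources, with gain $g_3=\min(g_4,g_5)$.
\item \emph{Modes 4 and 5:} forwarding to $S_1$ and to $S_2$, with gains $g_4$ and $g_5$.
\end{itemize}
Throughout, the gains are positive random variables with $E[\ln(1+g_i)]<\infty$, so that
capacities are finite. A static channel has a constant gain, and a Rayleigh channel has an
exponential gain: $\Pr(g_i>t)=e^{-t/\bar g_i}$. If $g_4$ and $g_5$ are independent and
exponential, multiplying their tails shows that $g_3$ is exponential with
\begin{equation}\label{eq:min}
1/\bar g_3=1/\bar g_4+1/\bar g_5 .
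\end{equation}

An \emph{allocation} consists of time fractions $f_i\ge0$ with $\sum_i f_i\le1$ and power rules
$P_i(g_i)\ge0$ with finite means $\bar P_i$. Mode $i$ has average rate
$\bar R_i=E[\ln(1+g_iP_i(g_i))]$ and carries the \emph{load} $b_i=f_i\bar R_i$. It is
\emph{active} if $f_i>0$. We identify power rules that agree almost surely and ignore those of
inactive modes. Problem \textbf{P1} is to minimize the energy
\begin{equation}
J=\sum_{i=1}^5 f_i\bar P_i
\end{equation}
under the queue stability constraints
\begin{equation}\label{eq:stab}
b_1\ge\lambda_1,\qquad b_2\ge\lambda_2,\qquad b_3+b_5\ge\lambda_1,\qquad b_3+b_4\ge\lambda_2 .
\end{equation}
It includes both the static and the ergodic problem of \cite{chen}. Problem
\textbf{P2}$(\mathbf b)$ is to minimize $J$ for a prescribed nonzero vector $\mathbf b$ of
nonnegative loads. It includes both reduced problems of \cite{chen}.

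\subsection{Problem Solution}
\emph{Water-filling at level $c$} uses power $[c-1/g]^+$ at gain $g$, and so attains rate
$[\ln(cg)]^+$. Write $r_i(c)$ and $p_i(c)$ for its average rate and power in Mode $i$, and put
$\Gamma_i(c)=c\,r_i(c)-p_i(c)$. For $x>0$, the integrals of $1\{t<x\}/t$ and $1\{t<x\}/t^2$ over
$t>1$ are $[\ln x]^+$ and $[1-1/x]^+$. Taking $x=cg_i$ and averaging gives
\begin{align}
r_i(c)&=\int_1^\infty \Pr(cg_i>t)\,\frac{dt}{t},\label{eq:r}\\
p_i(c)&=\int_1^\infty c\Pr(cg_i>t)\,\frac{dt}{t^2},\label{eq:p}\\
\Gamma_i(c)&=\int_1^\infty (t-1)\,c\Pr(cg_i>t)\,\frac{dt}{t^2}.\label{eq:G}
\end{align}
These functions are continuous for $c\ge0$, by dominated convergence in their definitions. Both
$r_i$ and $\Gamma_i$ vanish as long as $\Pr(cg_i>1)=0$, and then increase strictly to infinity.
Each \emph{price} $\gamma>0$ therefore determines levels $c_i=c_i(\gamma)$ through
\begin{equation}\label{eq:price}
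\Gamma_i(c_i)=\gamma,\qquad i=1,\ldots,5,
\end{equation}
and $r_i(c_i(\gamma))$ is a continuous increasing bijection of $(0,\infty)$ onto itself.

\begin{lemma}\label{lem:bound}
For every $\gamma>0$, every allocation satisfies
\begin{equation}\label{eq:bound}
J\ge\sum_{i=1}^5 c_i(\gamma)\,b_i-\gamma .
\end{equation}
Equality holds if and only if $\sum_i f_i=1$ and each active mode water-fills at level
$c_i(\gamma)$.
\end{lemma}
\begin{IEEEproof}
The strictly concave function $P\mapsto c_i\ln(1+gP)-P$ on $P\ge0$ has its maximum at
$[c_i-1/g]^+$. Averaging gives $c_i\bar R_i-\bar P_i\le\Gamma_i(c_i)=\gamma$, with equality
exactly for water-filling at level $c_i$. Multiply by $f_i$, sum, and use $\sum_i f_i\le1$.
\end{IEEEproof}

\begin{proposition}\label{prop:water}
Problem \textbf{P2}$(\mathbf b)$ has a unique solution. In it, $f_i=b_i/r_i(c_i(\gamma))$ and
each active mode water-fills at level $c_i(\gamma)$, where $\gamma>0$ is the unique root of
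\begin{equation}\label{eq:root}
\sum_{i=1}^5\frac{b_i}{r_i(c_i(\gamma))}=1 .
\end{equation}
Problem \textbf{P1} has a solution, and each of its solutions has this form.
\end{proposition}
\begin{IEEEproof}
The left side of (\ref{eq:root}) decreases continuously and strictly from $\infty$ to $0$, so
there is a unique root. At that price, the stated allocation is the only one with load
$\mathbf b$ that attains (\ref{eq:bound}). This solves \textbf{P2}$(\mathbf b)$. Any solution of
\textbf{P1} solves \textbf{P2} for its own load vector.

For existence, the least energy at load $\mathbf b$ is
$\sup_{\gamma>0}(\sum_i c_i(\gamma)b_i-\gamma)$, which is nondecreasing and lower semicontinuous
in $\mathbf b$. Truncating each load at $\max(\lambda_1,\lambda_2)$ preserves (\ref{eq:stab}),
so the minimum is attained by compactness.
\end{IEEEproof}

For a constant gain and an active mode, $c_i=e^{\bar R_i}/g_i$, and (\ref{eq:price}) reads
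$e^{\bar R_i}(\bar R_i-1)+1=\gamma g_i$. This is the static KKT equation of
\cite[Lemma 3]{chen}.

\subsection{Ordering of Rates and Powers}
The next lemma is the central step. It compares two modes at the same price.

\begin{lemma}\label{lem:cross}
Fix $\gamma>0$, and let $g_i$ and $g_j$ be both constant or both exponential. For $k=i,j$ put
$u_k=c_k\bar g_k$, $r_k=r_k(c_k)$ and $p_k=p_k(c_k)$. Then the differences
\[
\bar g_i-\bar g_j,\qquad u_i-u_j,\qquad r_i-r_j,\qquad c_j-c_i,\qquad p_j-p_i
\]
are all positive, all zero, or all negative.
\end{lemma}
\begin{IEEEproof}
The curve $w_k(t)=c_k\Pr(c_kg_k>t)$ is $c_ke^{-t/u_k}$ in the exponential case. In the constant
case it is $c_k1\{t<u_k\}$, with $u_k>1$ because $\gamma>0$. In either case, (\ref{eq:r}) and
(\ref{eq:G}) express $r_k$ and $\gamma/c_k$ as strictly increasing functions of $u_k$ alone.
Thus all five differences vanish if $u_i=u_j$. Otherwise we may assume $u_i>u_j$. Then
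$r_i>r_j$, $c_i<c_j$ and $\bar g_i=u_i/c_i>u_j/c_j=\bar g_j$.

The curve $w_i$ starts below $w_j$ and crosses it once, at a point $\tau$. Indeed, for
exponentials $w_i/w_j$ increases strictly to infinity, and for rectangles $\tau=u_j$. We have
$\tau>1$, since both curves give the same value $\gamma$ in (\ref{eq:G}). Writing
$t-\tau=(t-1)-(\tau-1)$ and using (\ref{eq:p}) and (\ref{eq:G}), we obtain
\begin{equation}\label{eq:cross}
0<\int_1^\infty (t-\tau)\bigl(w_i(t)-w_j(t)\bigr)\frac{dt}{t^2}
=(\gamma-\gamma)-(\tau-1)(p_i-p_j).
\end{equation}
Hence $p_i<p_j$.
\end{IEEEproof}

Both Propositions 1 and 2 of \cite{chen} now follow.

\begin{proposition}\label{prop:order}
In any solution of \textbf{P1} or \textbf{P2}$(\mathbf b)$, let $i,j\in\{1,\ldots,5\}$ be active
modes whose gains are both constant or both exponential. Then
\begin{align}
\bar g_i>\bar g_j&\quad\Longleftrightarrow\quad
\bar R_i>\bar R_j\ \text{ and }\ \bar P_i<\bar P_j,\\
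\bar g_i=\bar g_j&\quad\Longleftrightarrow\quad
\bar R_i=\bar R_j\ \text{ and }\ \bar P_i=\bar P_j.
\end{align}
\end{proposition}
\begin{IEEEproof}
By Proposition \ref{prop:water}, the two modes water-fill at a common price. Apply
Lemma \ref{lem:cross}.
\end{IEEEproof}

The Rayleigh proof in \cite{chen} likewise takes the gain of each compared mode to be
exponential. By (\ref{eq:min}), independent Rayleigh links have this property in all five modes.

\section{Optimal Use of Network Coding}
By Lemma \ref{lem:bound}, the level $c_i$ acts as the cost of a unit of load in Mode $i$. To
decide how much to code, we therefore compare $c_3$ with $c_4+c_5$. Coding as much traffic as
possible and forwarding the rest gives the loads
\begin{equation}
\mathbf b^*=\bigl(\lambda_1,\ \lambda_2,\ \min(\lambda_1,\lambda_2),\
[\lambda_2-\lambda_1]^+,\ [\lambda_1-\lambda_2]^+\bigr).
\end{equation}
The following proposition gives the reduction in \cite[Lemmas 1 and 2]{chen} and its Rayleigh
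counterpart.

\begin{proposition}\label{prop:code}
Let $g_4$ and $g_5$ be both constant, or independent and exponential. Then the solution of
\textbf{P2}$(\mathbf b^*)$ solves \textbf{P1}. Every solution of \textbf{P1} has $f_5=0$ if
$\lambda_1\le\lambda_2$, and $f_4=0$ if $\lambda_2\le\lambda_1$. The solution is unique unless
the downlink gains are constant and $b_k^*>0$ for some $k\in\{4,5\}$ with $g_k=g_3$.
\end{proposition}
\begin{IEEEproof}
By symmetry, let $\lambda_1\le\lambda_2$. Let $\gamma$ and $J^*$ be the price and energy of the
solution of \textbf{P2}$(\mathbf b^*)$. For constant gains, Lemma \ref{lem:cross} gives
$c_3=\max(c_4,c_5)$. For exponential gains it gives $c_3>c_4$ and $u_3<\min(u_4,u_5)$, so
(\ref{eq:min}) yields $c_3=u_3/\bar g_4+u_3/\bar g_5<c_4+c_5$. In both cases
\begin{equation}\label{eq:levels}
c_4\le c_3<c_4+c_5 .
\end{equation}
By Lemma \ref{lem:bound}, any feasible allocation satisfies
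\begin{align}
J-J^*\ge\sum_{i=1}^5c_i(b_i-b_i^*)
={}&c_1(b_1-\lambda_1)+c_2(b_2-\lambda_2)+c_4(b_3+b_4-\lambda_2)\nonumber\\
&+(c_3-c_4)(b_3+b_5-\lambda_1)+(c_4+c_5-c_3)\,b_5 .
\end{align}
All five terms are nonnegative by (\ref{eq:stab}) and (\ref{eq:levels}). Since $\mathbf b^*$ is
feasible, $J^*$ is the minimum, and all five terms vanish at any optimum. In particular $b_5=0$,
and then $f_5=0$ by Proposition \ref{prop:water}. Also $b_1=\lambda_1$, $b_2=\lambda_2$ and
$\lambda_1\le b_3\le b_3+b_4=\lambda_2$. Outside the stated exception, either $c_3>c_4$ or
$\lambda_1=\lambda_2$. Each forces $b_3=\lambda_1$, so $\mathbf b=\mathbf b^*$, and uniqueness
follows from Proposition \ref{prop:water}.
\end{IEEEproof}

In the exceptional case, Modes $k$ and 3 use the same rate and power. Time can then be moved
from Mode $k$ to Mode 3 at no cost, so the exception is necessary.

\section{Conclusion}
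The minimum-energy allocation was derived from a pointwise inequality and a single crossing of
two curves. The inequality gives water-filling for all positive gains with finite capacity. The
crossing orders the rates and powers of active modes whose gains are both constant or both
exponential. It also shows that coding as much traffic as possible is optimal for static or
independent Rayleigh downlinks.

\appendices
\section{Counterexamples for General Fading}
The following examples are not used above. They show that neither independence nor the
exponential law can be dropped from the fading case of Proposition \ref{prop:code}. In both,
$\lambda_1=\lambda_2=\lambda$, and $g_1,g_2,g_4,g_5$ have a common density. A feasible allocation
with $f_4=0$ or $f_5=0$ must have $b_3\ge\lambda$. We compare it with the \emph{uncoded}
allocation, in which Modes 1, 2, 4 and 5 each take a quarter of the time and water-fill at the
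level $c$ with $r_1(c)=4\lambda$. This allocation is feasible and has energy $p_1(c)$.

\emph{Dependent Rayleigh downlinks.} Let $g_4=-\ln U$ and $g_5=-\ln(1-U)$, with $U$ uniform on
$(0,1)$. Both are exponential with unit mean, but $g_3\le\ln2<1$. Hence $\bar R_3\le\bar P_3$,
and $b_3\ge\lambda$ implies $J\ge\lambda$. For $\lambda=r_1(1/4)/4$, the uncoded allocation has
$c=1/4$ and energy $p_1(c)<c\,r_1(c)=\lambda$.

\emph{Independent non-Rayleigh downlinks.} Let the four link gains be independent with tail
$t^{-2}$ for $t\ge1$, so that $g_3$ has tail $t^{-4}$. For $c\le1$, (\ref{eq:r}) and
(\ref{eq:p}) give
\[
r_1(c)=c^2/2,\qquad p_1(c)=c^3/3,\qquad r_3(c)=c^4/4,\qquad p_3(c)=c^5/5 .
\]
Take $\lambda=r_3(1/5)=1/2500$. If $b_3\ge\lambda$, Lemma \ref{lem:bound} with
$\gamma=\Gamma_3(1/5)$ gives $J\ge\lambda/5-\gamma=p_3(1/5)=5^{-6}$. The uncoded allocation has
$c=\sqrt2/25$ and energy $(2\sqrt2/3)\,5^{-6}<5^{-6}$.

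In each example, every optimal allocation therefore uses both forwarding modes.

\end{document}
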